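\documentclass[12pt]{article}
\usepackage{fullpage, amsthm, amsmath, amssymb, bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eb}{\bm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A Short Proof of Posterior Consistency for a Latent Gaussian Process Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In trials for relapsing diseases, a binary response is recorded at many time points, and its probability can be described by a latent Gaussian process (LGP). The main theorem of Xu and Ji (2014) states that the posterior distribution of this probability function is almost surely consistent. Existing proofs cover a class of smooth functions by small balls, construct a test for each ball, and invoke a general consistency theorem. We give a short, self-contained proof that omits all three steps and needs no bound on the supremum of a Gaussian process. One inequality controls the likelihood of every function through its total variation, and an elementary calculation shows that the total variation has an exponential tail under the prior. A condition on the spacing of the observation times, which is missing from the original statement, is made explicit, and examples show that it cannot be dropped.
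\end{abstract}

\section{Introduction}
\subsection{Background}

We consider binary outcomes whose success probability $p(t)$ changes over time. To monitor clinical trials with such outcomes, \citet{xu2014} wrote $p(t)=H(a(t))$ for a known link $H$ and gave $a$ a Gaussian process (GP) prior. Their Theorem~1 asserts that the posterior concentrates around the true function $p_0$ as patients accrue.

Work on this question has relied on the testing method of \citet{schwartz1965}. \citet{choi2004,choi2007b} extended that method to non-identically distributed data and applied it to GP priors. \citet{ghosal2006} and \citet{choi2007a} treated binary regression, and Xu and Ji draw on all of these papers. Written out in full, the argument needs tail bounds for the suprema of a GP and its derivatives, the metric entropy of a smoothness class, a test for each ball of a cover, moment bounds for log likelihood ratios, and the extended Schwartz theorem. \citet{vaart2008} obtained contraction rates for Gaussian priors, using Borell's inequality along with entropy and tests. \citet{walker2004} replaced tests by a summability condition, which still requires a cover of the model; \citet[Example 7.3]{choi2008} discuss the difficulty of checking it for a GP.

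Our proof works with a single quantity, the total variation of $p$. The Bernoulli likelihood ratio is a product of factors that are linear in $p-p_0$. Its logarithm is therefore at most a linear noise term minus a squared distance. If the variation of $p$ is a small fraction of the sample size, then $p-p_0$ is nearly constant on most short blocks of consecutive observations, and the noise averages out within blocks. The remaining functions have exponentially small prior mass. The same bound on the variation controls $p$ between the observation times.

Several ingredients have precedents. The closest in method is \citet{vollmer2013}, who treated regression with Gaussian noise by bounding the noise term of the likelihood directly, under an exponential moment condition on a smoothness norm. \citet{walker2001} and \citet[Theorem 3.9]{choi2008} deduced consistency from uniform control of the likelihood. For priors on step functions, \citet{coram2006} divided the model according to whether the number of jumps is a small fraction of the sample size, and used a law of large numbers on short intervals. Discarding a set of exponentially small prior mass is standard \citep{barron1999}. The support property in Lemma~\ref{lem:support} is also of a known kind \citep{tokdar2007}. Our proof of it combines the linearity of Gaussian supports \citep{kallianpur1971} with the Fourier criterion for universal kernels \citep{micchelli2006}. The simplification comes from Lemmas~\ref{lem:lik} and~\ref{lem:tail}.

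\subsection{Gaussian Process}

Let $C_0$ be a stationary covariance function on $\RR$ with four continuous derivatives. By Bochner's theorem, $C_0(t)=\int e^{i\omega t}F(d\omega)$ for a finite measure $F$. Put
$$\rho_2=-C_0''(0)=\int\omega^2F(d\omega),\qquad \rho_4=C_0^{(4)}(0)=\int\omega^4F(d\omega).$$
The zero-mean GP $\tau$ with covariance $C_0(s-t)$ has a version with continuously differentiable paths, and $\tau'$ is a zero-mean GP with covariance $-C_0''(s-t)$ \citep[Section 9.4]{cramer1967}. We always use this version. It satisfies
\begin{equation}\label{eq:incr}
\E\{\tau'(s)-\tau'(t)\}^2=\int\omega^2|e^{i\omega s}-e^{i\omega t}|^2F(d\omega)\le\min\{4\rho_2,\ \rho_4(s-t)^2\}.
\end{equation}

\subsection{Motivating Examples}
\label{sec:examples}

Two examples explain how we state the theorem. The first is the covariance function that Xu and Ji use for cyclic responses,
\begin{equation}\label{eq:period}
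C_0(t)=\theta_1^2\exp\{-r^2\sin^2(\pi t/\theta_2)\}.
\end{equation}
Their theorem is intended to apply to \eqref{eq:period}. However, it asks that $C_0$ be a multiple of a density on $\RR$, which a periodic function cannot be. We prove the theorem both for multiples of densities and for \eqref{eq:period}.

In the second example, every observation is made in the first half of the trial period. Two true functions that differ only in the second half then generate the same data, so the posterior cannot be consistent at both. The printed theorem requires only that the number of distinct times tend to infinity, and read literally it is false. Its proof takes from \citet{choi2007a} the step that a function far from $p_0$ is also far from $p_0$ at the observation times, and this step needs the times to be spread out. We supply the spacing condition of \citet{ghosal2006}. We also prove consistency at the observation times for every design.

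The remainder of the paper is arranged as follows. Section~\ref{sec:model} sets out the model, Section~\ref{sec:post} states three lemmas and the theorem, and Section~\ref{sec:dis} is a short discussion. Appendix~A contains the whole proof. Appendix~B examines the hypotheses and is not used in the proof.

\section{Probability Model}
\label{sec:model}
\subsection{Latent Gaussian Process}

Suppose that $n$ patients contribute $K=K(n)\ge n$ outcomes in total, at nonrandom times $t_1\le\dots\le t_K$ in $[0,T]$. The times may depend on $n$. The model of \citet[Section 3]{xu2014} for $\eb=(e_1,\dots,e_K)$ is
\begin{equation}\label{eq:model}
\begin{gathered}
e_k\mid p\ \sim\ \mathrm{Bernoulli}(p(t_k))\quad\text{independently},\\
p=H(a),\qquad a=\mu+\tau,\qquad \tau\mid\Theta\ \sim\ GP\big(0,\ C_0(s-t;\Theta)\big).
\end{gathered}
\end{equation}
Here $H$ is a strictly increasing distribution function on $\RR$ with Lipschitz constant $L$, so that $0<p<1$. The hyperparameter $\Theta=(\theta_1,r,\theta_2)$ has a fixed prior, and $C_0(\cdot\,;\Theta)$ is a stationary covariance function on $\RR$ that depends measurably on $\Theta$. We write $\Pi$ for the induced prior of $p$.

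The true function is $p_0=H(a_0)$, where $a_0$ is continuously differentiable on $[0,T]$. Probability and expectation under $p_0$ are denoted by $P_0$ and $\E_0$. The posterior is
$$\Pi(U\mid\eb)=\frac{\int_U R\,d\Pi}{\int R\,d\Pi},\qquad
R(p)=\prod_{k=1}^K\left\{\frac{p(t_k)}{p_0(t_k)}\right\}^{e_k}\left\{\frac{1-p(t_k)}{1-p_0(t_k)}\right\}^{1-e_k}.$$

\subsection{Observation Times and Hyperparameters}

Set $t_0=0$ and $t_{K+1}=T$, and call the intervals $[t_k,t_{k+1}]$, $0\le k\le K$, the gaps. The following is Assumption~(U) of \citet{ghosal2006}, with the two end gaps counted.
\begin{itemize}
\item[(D)] For each $\gamma>0$ there is an $A$ such that, for all large $n$, the gaps longer than $A/K$ have total length at most $\gamma$.
\end{itemize}
This holds when the largest gap is $O(1/K)$. If $K/n=O(1)$, it also holds almost surely when each patient has one visit at a time drawn independently from a common positive density (Appendix~B.1). Random times are the situation that Xu and Ji describe at the start of their proof.

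A tail condition on $\Theta$ has content only once we say how $C_0$ depends on $\Theta$. Let $z=\max(1,\theta_1^2,r^2,\theta_2^{-2})$. We allow any parametrization with the following property.
\begin{itemize}
\item[(P)] There is a constant $b>0$ such that, for almost every $\Theta$, either $\rho_2\le bz^2$ or $\rho_4\le bz^6$.
\end{itemize}
Property (P) is automatic in both settings that Xu and Ji consider. For the family \eqref{eq:period},
$$\rho_4=\pi^4\theta_1^2(8r^2+12r^4)/\theta_2^4\le20\pi^4z^5 .$$
In their proof, $\Theta$ is confined to a compact set on which $\rho_2$ is continuous, so $\rho_2$ is bounded. Property (P) also holds for any single kernel $\psi$ with four continuous derivatives, and for its rescalings $\theta_1^2\psi(rt)$ and $\theta_1^2\psi(rt/\theta_2)$, since then $\rho_4\le\psi^{(4)}(0)z^5$. If no link between $\Theta$ and $C_0$ is imposed, consistency can fail (Appendix~B.3).

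\section{Posterior Consistency}
\label{sec:post}

We first define the distances, then give three lemmas, and then state the theorem. All proofs are in Appendix~A. Throughout, we write
$$g=p-p_0,\qquad B=\max_{0\le t\le T}\frac{1}{\min\{p_0(t),1-p_0(t)\}}<\infty .$$

\begin{definition}
For a function $f$ on $[0,T]$, let $V(f)$ be its total variation, let $\|f\|_\infty$ be its supremum norm, and let $\|f\|_K^2=K^{-1}\sum_{k=1}^Kf(t_k)^2$. With $l$ denoting Lebesgue measure, let
$$d(p,p_0)=\inf\big\{\epsilon>0:\ l\{t:|p(t)-p_0(t)|>\epsilon\}<\epsilon T\big\}.$$
\end{definition}

The first lemma concerns only the likelihood.

\begin{lemma}\label{lem:lik}
Let $m$ be a positive integer with $m^2\le K$. With $P_0$-probability at least $1-e^{-K/m^4}$, all functions $p:[0,T]\to(0,1)$ simultaneously satisfy
\begin{equation}\label{eq:lik}
\frac1K\log R(p)\ \le\ \frac{3B}{m}+Bm^2\,\frac{V(g)}{K}-\frac{\|g\|_K^2}{2B^2}.
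\end{equation}
\end{lemma}

The other two concern only the prior. They refer to the conditions listed in Theorem~\ref{thm}.

\begin{lemma}\label{lem:tail}
Under (P) and conditions 2--4, there are $c_1,c_2>0$ such that $\Pi\{V(p)>x\}\le c_1e^{-c_2x}$ for all $x$.
\end{lemma}

\begin{lemma}\label{lem:support}
Under conditions 1--3, $\Pi\{\|g\|_\infty<\eta\}>0$ for every $\eta>0$.
\end{lemma}

Conditions 1--4 below are those of Xu and Ji, with \eqref{eq:period} admitted as an alternative in condition~2.

\begin{theorem}\label{thm}
Consider model \eqref{eq:model}, parametrized as in (P). Suppose that the following hold, the first two for almost every $\Theta$.
\begin{enumerate}
\item The covariance matrix of $\tau$ at any finite set of distinct times in $[0,T]$ is nonsingular.
\item Either $C_0$ has four continuous derivatives and is a positive multiple of a nowhere vanishing density on $\RR$, or $C_0$ is given by \eqref{eq:period}.
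\item The mean $\mu$ has a continuous derivative on $[0,T]$.
\item For some $0<\delta<1/2$ and $b_1,b_2>0$, and for all $n$, each of the events $\theta_1^2>n^\delta$, $r^2>n^\delta$ and $\theta_2^2<n^{-\delta}$ has prior probability less than $b_1e^{-b_2n}$.
\end{enumerate}
Then for every $\epsilon>0$, $P_0$-almost surely as $n\to\infty$,
\begin{equation}\label{eq:c0}
\Pi\{\|p-p_0\|_K>\epsilon\mid\eb\}\to0 .
\end{equation}
If the observation times satisfy (D), then also, $P_0$-almost surely,
\begin{equation}\label{eq:c1}
\Pi\{d(p,p_0)>\epsilon\mid\eb\}\to0
\end{equation}
and
\begin{equation}\label{eq:c2}
\Pi\Big\{\int_0^T|p(t)-p_0(t)|\,dt>\epsilon\ \Big|\ \eb\Big\}\to0 .
\end{equation}
\end{theorem}

Neither the assumption $K/n=O(1)$ in the original statement nor the compact support of $\Theta$ in the original proof is needed.

\section{Discussion}
\label{sec:dis}

We have derived consistency of the LGP posterior from one likelihood inequality and two properties of the prior. Gaussianity enters only through Lemmas~\ref{lem:tail} and~\ref{lem:support}. The same proof therefore applies to any prior that charges every uniform neighborhood of $p_0$ and gives $V(p)$ an exponential tail. It also shows that condition~1 is needed only with positive prior probability. For \eqref{eq:period}, it is enough that the event $\{|\theta_2|>T,\ \theta_1r\ne0\}$ has positive probability.

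For comparison, the fixed-design $L^1$ theorem of \citet[Theorem 3]{ghosal2006} allows nonstationary kernels, but it assumes six derivatives of the kernel and two of $\mu$ and $a_0$, and it gives convergence in probability.

Like the original theorem, ours concerns outcomes that are independent given one common curve $p$. It does not address the patient-specific processes that Xu and Ji use in their trial simulations. The block argument also uses the ordering of time, so it is specific to a one-dimensional covariate.

\section*{Appendix A: Proofs of Lemmas and Main Theorem}

\subsection*{A.1: Proof of Lemma \ref{lem:lik}}
\begin{proof}
Let $\xi_k=1/p_0(t_k)$ if $e_k=1$, and $\xi_k=-1/\{1-p_0(t_k)\}$ if $e_k=0$. Under $P_0$ these variables are independent with mean zero, and $1\le|\xi_k|\le B$. Checking the two values of $e_k$ gives
\begin{equation}\label{eq:prod}
R(p)=\prod_{k=1}^K\{1+\xi_kg(t_k)\},
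\end{equation}
where each factor lies in $(0,B]$. For $0<1+x\le B$, Taylor's formula gives $\log(1+x)\le x-x^2/(2B^2)$. Hence
$$\log R(p)\le\sum_{k=1}^K\xi_kg(t_k)-\frac{K\|g\|_K^2}{2B^2}.$$

Cut $1,\dots,K$ into $N=\lceil K/m^2\rceil\le2K/m^2$ consecutive blocks of at most $m^2$ indices. Let $S_j$ be the sum of the $\xi_k$ in block $j$, and let $W=\sum_j|S_j|$. In each block, replace $g(t_k)$ by the value of $g$ at the first time of the block. This changes each term $\xi_kg(t_k)$ by at most $B$ times the variation of $g$ across that block. Since $|g|\le1$,
$$\sum_{k=1}^K\xi_kg(t_k)\le W+Bm^2V(g).$$
The variable $W$ does not involve $p$. Its summands are independent, lie in $[0,Bm^2]$, and satisfy $\E_0|S_j|\le(\E_0S_j^2)^{1/2}\le Bm$. So $\E_0W\le2BK/m$, and Hoeffding's inequality (Appendix~C) gives
\[
P_0(W>3BK/m)\le\exp\left\{-\frac{2(BK/m)^2}{NB^2m^4}\right\}\le e^{-K/m^4}.\qedhere
\]
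\end{proof}

\subsection*{A.2: Proof of Lemma \ref{lem:tail}}
\begin{proof}
Let $n$ be any positive integer, and divide $[0,T]$ into $n$ equal intervals. Consider one of them, $I$, with left endpoint $u$. If $a'(u)\ge0$, then $a'(t)\ge-|a'(t)-a'(u)|$. Since $H$ is increasing and Lipschitz, the total decrease (negative variation) of $p=H(a)$ on $I$ is then at most $L\int_I|a'(t)-a'(u)|\,dt$. The total increase exceeds the total decrease by at most $1$, because $0<p<1$. If $a'(u)<0$, the same holds with increase and decrease exchanged. In both cases the variation of $p$ on $I$ is at most $1+2L\int_I|a'(t)-a'(u)|\,dt$.

Let $u(t)$ be the left endpoint of the interval containing $t$. Summing over the intervals,
$$V(p)\le n+4LT\|\mu'\|_\infty+2LTY,\qquad Y=\frac1T\int_0^T|X(t)|\,dt,\quad X(t)=\tau'(t)-\tau'(u(t)).$$

By condition 4, $z\le\sqrt n$ except with probability at most $3b_1e^{-b_2n}$. Fix such a $\Theta$. By (P), either $\rho_2\le bn$ or $\rho_4\le bn^3$. In either case \eqref{eq:incr} shows that the zero-mean normal variable $X(t)$ has variance at most $\kappa n$, where $\kappa=b\max(4,T^2)$. By Jensen's inequality,
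$$\E(e^Y\mid\Theta)\le\frac1T\int_0^T\E(e^{|X(t)|}\mid\Theta)\,dt\le2e^{\kappa n/2},$$
so $\Pr(Y>\kappa n\mid\Theta)\le2e^{-\kappa n/2}$. With $c_3=1+4LT\|\mu'\|_\infty+2LT\kappa$, we obtain
$$\Pi\{V(p)>c_3n\}\le2e^{-\kappa n/2}+3b_1e^{-b_2n}.$$
For $x\ge c_3$ take $n=\lfloor x/c_3\rfloor$, and enlarge $c_1$ to cover smaller $x$.
\end{proof}

\subsection*{A.3: Proof of Lemma \ref{lem:support}}
\begin{proof}
Fix $\Theta$ satisfying conditions 1 and 2, and let $\mathcal S$ be the support of the law of $\tau$ in the separable Banach space $C[0,T]$. It suffices to show that $\mathcal S=C[0,T]$. Indeed, $\|g\|_\infty\le L\|\tau-(a_0-\mu)\|_\infty$, and we can then integrate over $\Theta$.

If $\alpha^2+\beta^2=1$ and $\tilde\tau$ is an independent copy of $\tau$, then $\alpha\tau+\beta\tilde\tau$ has the law of $\tau$. So $x,y\in\mathcal S$ implies $\alpha x+\beta y\in\mathcal S$. Taking $y=x$ shows that $\mathcal S$ is stable under multiplication by scalars in $[-\sqrt2,\sqrt2]$, and by iteration under all scalars. Taking $\alpha=\beta$ then shows that it is stable under sums. Thus $\mathcal S$ is a closed subspace.

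By the Hahn--Banach and Riesz theorems, it remains to show that a finite signed measure $\nu$ on $[0,T]$ that annihilates $\mathcal S$ is zero. With $\hat\nu(\omega)=\int e^{i\omega t}\nu(dt)$, such a measure satisfies
$$0=\E\Big(\int\tau\,d\nu\Big)^2=\int|\hat\nu(\omega)|^2F(d\omega).$$
If $C_0$ is a positive multiple of a density, then by Fourier inversion $F$ has a continuous density whose value at $0$ is $(2\pi)^{-1}\int C_0>0$. The entire function $\hat\nu$ therefore vanishes on an interval, so $\nu=0$.

If $C_0$ is \eqref{eq:period}, condition 1 forces $\theta_1r\ne0$ and $|\theta_2|>T$. With $\omega_0=2\pi/\theta_2$,
$$C_0(t)=\theta_1^2e^{-r^2/2}\exp(r^2e^{i\omega_0t}/4)\exp(r^2e^{-i\omega_0t}/4).$$
Expanding the exponentials shows that $F$ has an atom at every integer multiple of $\omega_0$. So all Fourier coefficients of $\nu$, viewed on a circle of length $|\theta_2|>T$, vanish. Again $\nu=0$.
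\end{proof}

\subsection*{A.4: Proof of Theorem \ref{thm}}
\begin{proof}
Fix a positive integer $m$. We show that the posterior concentrates on
$$G=\{p:\ V(g)\le K/m^3,\ \ \|g\|_K^2\le10B^3/m\}.$$
Fix $0<c<\min(c_2/m^3,B/m)$, and let $Z$ be the integral of $R\,d\Pi$ over $\{V(g)>K/m^3\}$. Since $\E_0R(p)=1$ and $V(p_0)<\infty$, Lemma~\ref{lem:tail} gives
$$\E_0Z=\Pi\{V(g)>K/m^3\}\le c_1e^{c_2V(p_0)}e^{-c_2K/m^3}.$$
As $K\ge n$, Markov's inequality, Lemma~\ref{lem:lik} and the Borel--Cantelli lemma show that almost surely, for all large $n$, both $Z\le e^{-cK}$ and \eqref{eq:lik} hold. If $p\notin G$ and $V(g)\le K/m^3$, then \eqref{eq:lik} gives $\log R(p)\le(3B+B-5B)K/m\le-cK$. Hence $\int_{G^c}R\,d\Pi\le2e^{-cK}$.

Let $\eta=(1-e^{-c/2})/B$. When $\|g\|_\infty<\eta$, every factor of \eqref{eq:prod} is at least $e^{-c/2}$, whatever the data. By Lemma~\ref{lem:support}, almost surely for all large $n$,
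$$\Pi(G^c\mid\eb)\le\frac{2e^{-cK}}{e^{-cK/2}\,\Pi\{\|g\|_\infty<\eta\}}\longrightarrow0 .$$
Since $m$ is arbitrary, this proves \eqref{eq:c0}.

Now assume (D), and take the $A$ that corresponds to $\gamma=\epsilon/2$. On the gaps longer than $A/K$ use $|g|\le1$. On any other gap $[t_k,t_{k+1}]$, bound $|g|$ by $|g(t_k)|$ plus the variation of $g$ on that gap. For large $n$ and $p\in G$, this and the Cauchy--Schwarz inequality give
$$\int_0^T|g|\le\frac\epsilon2+\frac AK\Big\{1+\sum_{k=1}^K|g(t_k)|+V(g)\Big\}\le\frac\epsilon2+A\Big\{\frac1K+\Big(\frac{10B^3}{m}\Big)^{1/2}+\frac1{m^3}\Big\}.$$
For a sufficiently large fixed $m$, the right side is below $\epsilon$ for all large $n$. This proves \eqref{eq:c2}. Finally, $d(p,p_0)>\epsilon$ implies $l\{|g|>\epsilon\}\ge\epsilon T$, and so $\int|g|>\epsilon^2T$. Thus \eqref{eq:c1} follows from \eqref{eq:c2}.
\end{proof}

\section*{Appendix B: Details on the Hypotheses}

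\subsection*{B.1: Random Times Satisfy (D)}
Suppose that $K/n=O(1)$ and that the times include $s_1,\dots,s_n$, drawn independently from a density $q$ that is positive almost everywhere on $[0,T]$. For a positive integer $A$, let $M_n$ be the measure of the set of $t\in[0,T]$ such that $[t,t+A/n]$ contains no $s_j$. By Lebesgue differentiation and dominated convergence,
$$\E M_n=\int_0^T\Big(1-\int_t^{t+A/n}q\Big)^ndt\ \longrightarrow\ \int_0^Te^{-Aq(t)}\,dt .$$
Moving one $s_j$ changes $M_n$ by at most $A/n$. McDiarmid's inequality (Appendix~C) and the Borel--Cantelli lemma therefore give $\limsup_nM_n\le\int_0^Te^{-Aq}$ almost surely. This bound tends to $0$ as $A\to\infty$. The gaps longer than $2A/n$ have total length at most $2M_n$, so (D) holds almost surely, and Theorem~\ref{thm} applies conditionally on the times.

\subsection*{B.2: Dense Times Are Not Enough}
Take $\mu=0$ and $C_0(t)=e^{-t^2}$. The paths are analytic, since $\tau(t)=e^{-t^2}\sum_{i\ge0}\zeta_i(\sqrt2\,t)^i/\sqrt{i!}$ with independent standard normal $\zeta_i$. Let $u_1,u_2,\dots$ be distinct and equidistributed in $[0,T/2]$, and let $v_1,v_2,\dots$ be distinct and dense in $(T/2,T]$.

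By the strong law, the outcomes at the $u_i$ almost surely determine $\int_0^tp$ for all rational $t\le T/2$, and hence the whole analytic path $a$. As in \citet{doob1949}, martingale convergence now gives an analytic $a_1$ with the following property. Under $p_1=H(a_1)$, the posterior based on $u_1,\dots,u_M$ almost surely concentrates on every uniform neighborhood of $p_1$ as $M\to\infty$.

Let the truth be a smooth $a_0\ne a_1$ that equals $a_1$ on $[0,T/2]$. Choose $\epsilon>0$ and a uniform neighborhood $U$ of $p_1$ on which $\epsilon\le p\le1-\epsilon$ and $\int|p-p_0|>\epsilon$. Choose $M_1<M_2<\cdots$ so that the posterior odds of $U$ based on $u_1,\dots,u_{M_j}$ exceed $\epsilon^{-j}$ with $P_0$-probability at least $1/2$. Any $j$ further outcomes multiply these odds by at least $\epsilon^j$. Observe one patient at each time, inserting $v_j$ directly after $u_{M_j}$. The resulting sequence is dense in $[0,T]$, yet $P_0\{\Pi(U\mid\eb)\ge1/2\}\ge1/2$ at every $n=M_j+j$. So \eqref{eq:c2} fails.

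\subsection*{B.3: The Parametrization Cannot Be Arbitrary}
Any countable family of kernels can be labeled by points $\Theta\in[1,2]^3$, and then condition 4 holds trivially. We adapt the inconsistency mechanism of \citet{diaconis1993} to such a family. Let $H$ be the standard normal distribution function, let $\mu=a_0=0$, and take distinct times satisfying (D). Let $\Pi_\lambda$ be the prior with kernel $e^{-\lambda^2t^2}$, and let $U=\{\int|g|\le T/8\}$.

For fixed $\lambda>0$, $\int R\,d\Pi_\lambda\to0$ in probability as $n\to\infty$. Indeed, by Theorem~\ref{thm} this integral is eventually at most twice its part over $\{\int|g|\le\eta\}$. That part has mean $\Pi_\lambda\{\int|g|\le\eta\}$, which tends to $0$ with $\eta$.

For fixed $n$ and $\lambda\to\infty$, the values of $p$ at distinct times converge in law to independent uniform variables. So $\int R\,d\Pi_\lambda\to1$ for each of the finitely many data vectors. Also $\int|g|$ has mean $T/4$ and variance tending to $0$, whence $\int_UR\,d\Pi_\lambda\le2^K\Pi_\lambda(U)\to0$.

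Now choose $\lambda_1,n_1,\lambda_2,n_2,\dots$ in turn, with $n_i$ increasing. Take $n_i$ so large that, at $n=n_i$, $\sum_{j\le i}\int R\,d\Pi_{\lambda_j}\le4^{-i}$ with probability at least $1/2$. Take every later $\lambda_j$ so large that, at $n=n_i$ and for all data, $\int R\,d\Pi_{\lambda_j}\ge1/2$ and $\int_UR\,d\Pi_{\lambda_j}\le2^{-i}$. The prior $\Pi=\sum_{j\ge1}2^{-j}\Pi_{\lambda_j}$ satisfies conditions 1--4. At $n=n_i$, however, $\Pi(U\mid\eb)\le2^{2-i}$ with probability at least $1/2$, so \eqref{eq:c2} fails.

\section*{Appendix C}
\noindent{\bf Theorem \citep{hoeffding1963,mcdiarmid1989}.}
{\it Let $W$ be a sum of $N$ independent random variables with values in $[0,h]$. Then for $x>0$,
$$\Pr(W-\E W>x)\le\exp\{-2x^2/(Nh^2)\}.$$
The same bound holds if $W$ is a measurable function of $N$ independent variables that changes by at most $h$ when any one of them is changed.}

\medskip
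\noindent Appendix~A uses only the first statement, which is Hoeffding's.

\end{document}
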